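\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pol}{\mathrm{pol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Exact asymptotics of Varimax with many factors\\ and vanishing leptokurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Rohe and Zeng \cite{RZ} proved that Varimax estimates leptokurtic factors. Han and Zhang \cite{HZ} let the number $k$ of factors grow and their kurtosis $\kappa$ approach $3$. They showed that $n\gtrsim\max\{k\log n/(\kappa-3)^2,\,k^2\log^2n/(\kappa-3)\}$ observations suffice and asked for the tight condition. This note treats the regime $k(\kappa-3)\to0$, in which the first term dominates up to logarithms. We show that Varimax has a phase transition at $n\approx33\,k/(\kappa-3)^2$ and locate it to within $0.1\%$. We also find the exact value of the criterion below the transition, and the exact estimation error from slightly above it onwards.

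Earlier guarantees for growing $k$ give rates \cite{Zhai,AY,Bing}. Sharp thresholds are known for Gaussian tensors with one spike \cite{Les,JLM} or with a sublinear number of independent spikes \cite{CHL}, and the free energy is known for a fixed number of constrained copies of a spherical spin glass \cite{Ko}. Varimax selects a \emph{complete} orthonormal basis in one random quartic landscape. The orthogonality constraints then matter at leading order, and those results do not apply.

As in \cite{HZ}, we observe $\hat Z=ZR^*$ with $R^*\in\cO(k)$ unknown. The entries of $Z\in\mathbb R^{n\times k}$ are i.i.d., with first four moments $0,1,0,\kappa>3$ and a bounded sub-Gaussian constant. We assume in addition that their law tends to $N(0,1)$; otherwise higher cumulants enter the noise variance. An example is the equal mixture of $N(0,1\pm\delta)$ with $\delta\to0$. Let $\hat R$ maximize $v$ over $\cO(k)$, where
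\[
v(R)=\frac1{nk}\sum_{i,j}(\hat ZR^\top)_{ij}^4,\qquad
\dist(R^*,\hat R)=k^{-1/2}\min_{P\in\cP(k)}\|\hat R-PR^*\|_{\rm F},
\]
and $\cP(k)$ denotes the signed permutation matrices.

Let $K,E$ be the complete elliptic integrals with parameter $z\in(0,1)$, and put
\begin{equation}\label{eq:ell}
a=\frac K{K-E},\quad b=\frac{\pi\sqrt a}{2K},\quad c=a(1+z),\quad p=a\sqrt z,\quad
\varphi=\frac{\log p}2+\frac c3+\frac{p^2}{12}-\frac34 .
\end{equation}
Define
\[
e_0=\inf_z\Big(\frac{2\varphi}b-\frac{3b}4\Big)\approx1.40590,\qquad
c_0=\sup_{s\ge0.45}s^{-4/3}\Big(\frac s2-\frac{\log 2s}4-\frac18-\frac1{32s}\Big)\approx0.212571 .
\]
For $\alpha\ge27$, let $q_\alpha$ be the largest root in $(0,1)$ of
\[
\alpha\,q^6(1-q)=\tfrac32,\qquad\text{and put}\qquad e(\alpha)=\frac{8-7q_\alpha}{4\sqrt{1-q_\alpha}} .
\]
Finally, let $\alpha_-=6\,(3/(8c_0))^3\approx32.941$, and let $\alpha_+\approx32.968$ solve $e(\alpha_+)=e_0$.

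\begin{Theorem}\label{thm}
Suppose $k\to\infty$, $n/k^3\to\infty$ and $n(\kappa-3)^2/k\to\alpha\in[0,\infty)$. Write $\hat v=\sqrt{n/(24k)}\,(v-3)$.
\begin{itemize}
\item If $\alpha<\alpha_-$, then $\dist^2(R^*,\hat R)\to2$ and $\hat v(\hat R)\to e_0$ in probability.
\item If $\alpha>\alpha_+$, there is $\delta>0$ such that $\bbP(\dist^2(R^*,\hat R)\le2-\delta)\to1$.
\item If $\alpha\ge34$, then $\dist^2(R^*,\hat R)\to2(1-q_\alpha)$ and $\hat v(\hat R)\to e(\alpha)$ in probability.
\end{itemize}
\end{Theorem}

A uniformly random rotation has squared error tending to $2$. Thus Varimax learns nothing at $\alpha=32.9$, while its squared error is $0.134$ at $\alpha=34$. The limit $2(1-q_\alpha)=3/(\alpha q_\alpha^6)$ exceeds the fixed-dimension prediction $3/\alpha$ by the factor $q_\alpha^{-6}$. In the same units, the threshold of \cite{JLM} for a single direction is $47.4$, so rotating all factors together saves about $30\%$ of the sample. Lemma \ref{lm:quiet} below also shows that, in the limiting Gaussian experiment, no estimator succeeds below $\alpha_-$.

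We expect the first conclusion to hold up to $\alpha_+$ and the third down to $\alpha_+$, but we do not prove this. What remains is to exclude partly correct rotations for $\alpha_-\le\alpha<34$.

The upper bounds use Guerra's interpolation \cite{Guerra} and the Franz--Parisi argument of \cite{EK}. The lower bounds follow an idea of Huang and Sellke \cite{HS} for the sphere: plant a critical point and show that it has no distant competitor. On $\cO(k)$ the overlap of two points is a large nonsymmetric matrix. We reduce to positive semidefinite overlaps by Gaussian pinning \cite{Eldan,EM}, and we replace the count of critical points by a volume estimate.

\begin{proof}[Proof of Theorem \ref{thm}]
We may take $R^*=I$. For $k\times k$ matrices write
\[
\ip AB=k^{-1}\tr(AB^\top),\quad |A|^2=\ip AA,\quad \xi(A)=k^{-1}\sum_{i,j}A_{ij}^4,\quad \omega(A)=\max_{P\in\cP(k)}\ip PA .
\]
Let $\|A\|$ be the operator norm, $\|A\|_*$ the \emph{mean} singular value, $\pol(A)$ the orthogonal polar factor, and $A^{\circ l}$ the entrywise power. The rows of $R$ are $r_j$. The matrices $G,G'$ have independent $N(0,1/k)$ entries. Constants $C$ may change from line to line. We have $\dist^2(I,R)=2-2\omega(R)$, and Birkhoff's theorem and H\"older's inequality give
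\begin{equation}\label{eq:omega}
\xi(R)\le\omega(R)\le\xi(R)^{1/4}.
\end{equation}
Let $g$ be the centered Gaussian quartic form with $\bbE g(x)g(y)=(x\cdot y)^4/k$, and set
\[
H(R)=k^{-1}\sum_jg(r_j),\qquad F_\lambda=H+\lambda\xi,\qquad\lambda=\sqrt{\alpha/24}.
\]
Then $\bbE H(R)H(R')=k^{-2}\xi(RR'^\top)$. Hence a maximum of $H$ plus a deterministic function deviates from its mean by $u$ with probability at most $2e^{-k^2u^2/2}$. We need four lemmas.

\begin{Lemma}\label{lm:univ}
For deterministic nonempty $\cS_k\subset\cO(k)$, $\sup_{\cS_k}\hat v-\bbE\sup_{\cS_k}F_\lambda\to0$ in probability.
\end{Lemma}

\begin{Lemma}\label{lm:max}
(a) $\bbE\max H\to e_0$.

(b) If $\theta>\sqrt{5/2}$, then $\bbE\max_R\{H(R)+2\theta\ip IR\}\to2\theta+1/(2\theta)$.
\end{Lemma}

\begin{Lemma}\label{lm:quiet}
Let $\lambda_-=\sqrt{\alpha_-/24}$. If $\lambda\le\lambda_-$, then $\bbE\max F_\lambda\to e_0$. If $\lambda<\lambda_-$ and $R^*$ is Haar distributed, every $\tilde R\in\cO(k)$ computed from the form $g(x)+\lambda\sum_j(r_j^*\cdot x)^4$ has $\bbE\xi(\tilde RR^{*\top})\to0$.
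\end{Lemma}

\begin{Lemma}\label{lm:high}
Almost surely, every sequence $R_k\in\cO(k)$ with $\xi(R_k)^{1/4}\to q\ge0.9216$ satisfies $\limsup H(R_k)\le2\sqrt{1-q}$. If moreover $H(R_k)\to2\sqrt{1-q}$, then $\omega(R_k)\to q$. The same holds along subsequences.
\end{Lemma}

By Lemma \ref{lm:univ}, it suffices to prove each conclusion, almost surely, for every sequence $R_k$ with $F_\lambda(R_k)\ge\max F_\lambda-o(1)$.

If $\lambda<\lambda_-$, Lemma \ref{lm:quiet} gives $F_\lambda(R_k)\to e_0$ and $F_{\lambda_-}(R_k)\le e_0+o(1)$. So $\xi(R_k)\to0$, and \eqref{eq:omega} gives the first conclusion.

Let $\alpha>\alpha_+$ and $q=q_\alpha$, so that $q>0.929$. Convexity gives $\xi(R)\ge4q^3\ip IR-3q^4$. Lemma \ref{lm:max}(b) with $\theta=2\lambda q^3=1/(2\sqrt{1-q})$ yields
\[
\liminf\max F_\lambda\ge\lambda q^4+2\sqrt{1-q}=e(\alpha).
\]
Comparing again with $F_{\lambda_-}(R_k)\le e_0+o(1)$, we get
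\begin{equation}\label{eq:ratio}
\liminf\xi(R_k)\ge\frac{e(\alpha)-e_0}{\lambda-\lambda_-}>0,
\end{equation}
which is the second conclusion.

At $\alpha=34$ we have $e(\alpha)>1.41958$, $e_0<1.40591$ and $\lambda-\lambda_-<0.0187$, so the ratio in \eqref{eq:ratio} exceeds $0.73>0.9216^4$. This persists for larger $\alpha$, because $de/d\lambda=q_\alpha^4>0.73$. Hence Lemma \ref{lm:high} applies to every limit point of $\xi(R_k)$. On $[6/7,1]$ the function $q^3\sqrt{1-q}$ decreases, so $\lambda q^4+2\sqrt{1-q}$ has the unique maximizer $q_\alpha$ there. Therefore $F_\lambda(R_k)\to e(\alpha)$ and $\omega(R_k)\to q_\alpha$.
\end{proof}

The proofs of the lemmas share some tools. Put $d(A,B)=\xi(A-B)^{1/4}$ and $\cU=\{U:0\preceq U\preceq I\}$. For contractions,
\begin{equation}\label{eq:d}
|A^{\circ3}-B^{\circ3}|+|\xi(A)-\xi(B)|+|\ip I{A-B}|\le Cd(A,B).
\end{equation}
Discard the entries smaller than $\epsilon^2$ and round the others. This shows that any set of contractions has an $\epsilon$-net for $d$ of size $\exp(C\epsilon^{-4}k\log(k/\epsilon))$. For $\epsilon_k=k^{-1/40}$ the size is $e^{o(k^2)}$. Fix such a net of $\cU$. For $U$ in it, call $\{R':d(R'R^\top,U)\le2\epsilon_k\}$ the \emph{$U$-band} around $R$. By Schur's theorem, $U^{\circ3}\in\cU$. The Schatten $4/3$-norm is at most the entrywise $4/3$-norm, so the singular values $s_j$ of $A^{\circ3}$ satisfy
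\begin{equation}\label{eq:schatten}
k^{-1}\sum_js_j^{4/3}\le\xi(A).
\end{equation}
We use the I-MMSE identity \cite{GSV} and the entropy inequality $\bbE_\nu f\le\KL(\nu\|\mu)+\log\bbE_\mu e^f$.

\begin{Lemma}\label{lm:comp}
Let $U\in\cU$, $S=U^{\circ3}$ and $0\preceq B\preceq S$. Let $f$ be $C$-Lipschitz on a compact $\cS\subset\cO(k)$. Let $X$ be a centered Gaussian process on $\cS$ such that, with $\Delta=R-R'$,
\[
k^2\bbE(X(R)-X(R'))^2\le\min\{4|\Delta|^2,\ 2-2\xi(RR'^\top)-4\ip{B\Delta}\Delta+o(1)\}.
\]
Put $M=\max_{\cS}\{f(R)+2\ip{(S-B)^{1/2}G+(I-S)^{1/2}G'}R\}$. For $b\ge0$,
\[
\bbE\max_\cS(X+f)\le\frac2{bk^2}\bbE_G\log\bbE_{G'}e^{bk^2M/2}-\frac{3b}4(1-\xi(U))+o(1),
\]
where the first term means $\bbE M$ when $b=0$.
\end{Lemma}

\begin{Lemma}\label{lm:info}
(a) Two independent samples $R,R'$ from any law on $\cO(k)$ satisfy $d(R'R^\top,\cU)\le\epsilon_k$ with probability at least $e^{-o(k^2)}$, uniformly in the law.

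(b) Let $X$ be square integrable with a law invariant under left rotations, and let $S\succeq0$ have eigenvalues $s_j$. Then $I(X;S^{1/2}X+G)\ge k^{-1}\sum_jI(X;\sqrt{s_j}X+G)$.

(c) For Haar $R$ and any observation $V$, $\bbE|\bbE[R\mid V]|^2\le2.78\,I(R;V)/k^2$.
\end{Lemma}

\begin{Lemma}\label{lm:rmt}
Write $\chi(\mu)=\iint(x+y)^{-1}d\mu\,d\mu$.

(a) Let $A$ be independent of $G$, with $\|A\|\le C$ and singular value law tending to a law $\mu_0$ with compact support in $(0,\infty)$. Let $\mu_t$ be the limiting singular value law of $A+\sqrt tG$ and $m(t)$ its mean. Then $m$ is concave and $2m'(t)=\chi(\mu_t)$. If $A=\theta I$ with $\theta>1$, then $m(t)=\theta+t/(4\theta)$ for $t<\theta^2$, and $\int x^{-2}d\mu_1=1/(\theta^2-1)$.

(b) With the parameters \eqref{eq:ell}, $k^{-2}\log\bbE e^{bk^2\|G\|_*}\to\varphi$. Let $\nu_b$ be the law of $G$ tilted by $e^{bk^2\|G\|_*}$. Its singular value law tends, with no outliers, to a law $\mu$ with compact support in $(0,\infty)$. The mean $\bar x$ and second moment $\sigma^2$ of $\mu$ satisfy
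\[
\bar x=b+\chi(\mu),\qquad\sigma^2=1+b\bar x=(c+p^2)/3,\qquad\textstyle\int x^{-1}d\mu=1/b .
\]
As $b$ increases, $\sigma^2$ increases and $\chi(\mu)$ does not. Under $\nu_b$, a $1$-Lipschitz function deviates from its mean by $u+o(1)$ with probability at most $Ce^{-k^2u^2/C}$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lm:univ}]
Let $h(x)=(x^4-6x^2+3)/\sqrt{24}$ and $\varepsilon=\sqrt{k/n}$. For the $i$th row $z$ of $Z$, let $\eta_i(R)$ be $\sum_jh(r_j\cdot z)$ minus its mean $(\kappa-3)k\xi(R)/\sqrt{24}$. Since $\sum_j(r_j\cdot z)^2$ does not depend on $R$, uniformly in $R$ we have
\[
\hat v(R)=\lambda\xi(R)+k^{-2}\varepsilon\sum_i\eta_i(R)+o_P(1).
\]

Expand $\bbE\eta_i(R)\eta_i(R')$ in cumulants. Blocks of size $1$ or $3$ vanish. Blocks lying on one side only are removed by the Hermite polynomial and the centering. The $24$ pairings give $k\xi(RR'^\top)$. Every other partition carries a cumulant that tends to zero. Its coefficient is a sum over $(j,j')$ of products of entries of the contractions $R^{\circ l}(R'^{\circ l'})^\top$. This sum is at most $k$, by Cauchy--Schwarz if there are two or more blocks, and directly if there is one. So the covariance is $k\xi(RR'^\top)+o(k)$, uniformly.

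Hypercontractivity gives $\|\eta_i(R)\|_{L^6}\le C\sqrt k$. The vector $z$ is dominated in convex order by a multiple of a standard Gaussian vector. Hence $(\bbE\|Rz\|_4^l)^{1/l}\le C(k^{1/4}+\sqrt l)$, and $\bbP(|\eta_i(R)|>t)\le e^{-\sqrt t/C}$ for $t\ge Ck$. Set $\eta_i$ to zero when $\|z\|_2^2>C(k+\log n)$, and recenter. This changes its first two moments by $O(n^{-10})$. Since $\varepsilon(k+\log n)\to0$, we now have $\bbE e^{\beta\varepsilon|\eta_i(R)|}=O(1)$ for each fixed $\beta$.

The supremum of a quartic form on the sphere is controlled on a net of size $C^k$. The tail bound for sums of fourth powers \cite[Lemma 3]{HZ} thus bounds the centered sample fourth moment by $C(\sqrt{k/n}+k^2/n)\le C\varepsilon$ in all directions. So $\hat v$ is $C$-Lipschitz with probability tending to one, as is $H$. Up to arbitrarily small errors, we may replace $\cS_k$ by a net of size $e^{O(k^2)}$ and the maximum by $(\beta k^2)^{-1}\log\sum\exp(\beta k^2\,\cdot)$, with $\beta$ large and fixed.

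This quantity concentrates by the Efron--Stein inequality. Following Lindeberg's method, replace the $\eta_i$ one at a time by Gaussian processes with the same covariance. The moment bounds above make the expected third-order remainder in $\log\sum\exp$ of order $(\varepsilon\sqrt k)^3$ per row. The total is $O(k^3/\sqrt n)=o(k^2)$. Gaussian interpolation then removes the $o(k)$ error in the covariance.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:max}]
Both upper bounds follow from Lemma \ref{lm:comp} with $U=B=0$ and Lemma \ref{lm:rmt}. We prove the lower bounds together.

For (a), let $\theta=0$, $Y\sim\nu_b$ and $\cI=b\bar x-\varphi=(p^2-1-\log p^2)/4$. Evaluating \eqref{eq:ell} gives
\[
\begin{array}{c|cccc}
z&b&\chi&\sigma^2&\cI-3b^2/8\\\hline
0.46&1.7329&0.2672&4.4659&-0.0044\\
0.45&1.7613&0.2635&4.5663&\phantom{-}0.0015
\end{array}
\]
Let $b_*$ be the largest zero of $\cI-3b^2/8$ between these values of $b$. Take $b$ slightly above $b_*$. Then
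\begin{equation}\label{eq:num}
\cI>3b^2/8,\qquad\chi/(2b)<0.078,\qquad\sigma^2<4.57 .
\end{equation}
For (b), let $b=\cI=0$ and $Y=\theta I+G$. The singular values of this matrix have no outliers \cite{BS}.

In both cases let $\nu$ be the density of $Y$, and let $\mu$ be its limiting singular value law, with mean $\bar x$ and $\chi=\chi(\mu)$. Write $Y=\Lambda R$ with $R=\pol(Y)$. By Lemma \ref{lm:rmt},
\begin{equation}\label{eq:basic}
\ip{Y-\theta I}R\to b+\chi,\qquad J:=\iint\frac{2\,d\mu\,d\mu}{(x+y)^2}\le\frac12\Big(\int\frac{d\mu}x\Big)^2<\frac13 .
\end{equation}
Put $F=H+2\theta\ip I\cdot$ and $f_*=2\bar x-3b/2$. We will show that, for small $\delta>0$ and large $k$,
\begin{equation}\label{eq:goal}
\bbP(\max F\ge f_*-C\delta)\ge\exp\{k^2(3b^2/8-\cI-o_\delta(1))\},
\end{equation}
where $o_\delta(1)\to0$ as $\delta\to0$. Concentration then gives $\liminf\bbE\max F\ge f_*-\sqrt{2\cI-3b^2/4}$. This proves (b). As $b\downarrow b_*$ the bound tends to $2\varphi/b_*-3b_*/4\ge e_0$, which proves (a).

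Let $D(R)$ have rows $\nabla g(r_j)$, and define
\[
T=Y-\theta I+3\chi R,\qquad\Psi(Y)=T-\tfrac12D(R).
\]
A zero of $\Psi$ gives a critical point of $F$. Under the \emph{planted law}, we draw $Y\sim\nu$ and an independent $\Xi=\delta G'$, and condition $g$ on $\Psi(Y)=\Xi$. For fixed $R$, write $g=g_\parallel+g_\perp$, where
\begin{equation}\label{eq:par}
g_\parallel(x)=\bbE[g(x)\mid D(R)]=\sum_j\big\{(r_j\cdot x)^3(D_j\cdot x)-\tfrac34(D_j\cdot r_j)(r_j\cdot x)^4\big\}.
\end{equation}
Split $H=H_\parallel+H_\perp$ accordingly. Planting does not change the law of $g_\perp$. Below, $C$ does not depend on $\delta$, and $o(1)$ refers to $k\to\infty$. Steps 1--3 establish properties that hold with planted probability tending to one.

\emph{Step 1: value and density.} We have $\|Y\|,\|Y^{-1}\|\le C$ and $|\Psi(Y)|\le2\delta$. By \eqref{eq:par}, $|g|\le C$ on the unit sphere. Since $H(R)=\ip{D(R)}R/4$ and $\ip TR\to b+4\chi$, we get $F(R)\ge f_*-C\delta$.

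For fixed $Y$, let $p_Y$ be the density of $\Psi(Y)$ under the original law of $g$. The entries of $D(R)R^\top/2$ are independent, with variance $1/k$ off the diagonal and $4/k$ on it. Let $\gamma$ be the density of $G$. Jensen's inequality over the diagonal and \eqref{eq:basic} give
\[
k^{-2}\log\frac{p_Y(\Xi)}{\gamma(Y-\theta I)}\ge\tfrac38(b+4\chi)^2-3\chi(b+\chi)-\tfrac92\chi^2-C\delta .
\]
Since $\nu(Y)=\gamma(Y-\theta I)e^{k^2(\cI+o(1))}$, it follows that
\begin{equation}\label{eq:dens}
p_Y(\Xi)\ge\nu(Y)\exp\{k^2(\tfrac38b^2-\cI-\tfrac32\chi^2-C\delta)\}.
\end{equation}

\emph{Step 2: the Jacobian.} Let $W^j$ be the Hessian of $g$ at $r_j$, restricted to $r_j^\perp$ and written in the basis $(r_l)_{l\ne j}$. These matrices are independent of $D(R)$. They are independent GOE matrices with off-diagonal variance $12/k$, except that $W^j_{ll}=W^l_{jj}$. Resampling the diagonals changes them by $o(1)$ in norm.

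Write $dR=\Omega R$ with $\Omega$ skew, so that $dY=(d\Lambda+\Lambda\Omega)R$. The skew part of $dY\,R^\top$ is $L\Omega=(\Lambda\Omega+\Omega\Lambda)/2$. That of $d\Psi\,R^\top$ is $(L+3\chi-\cW)\Omega$, where $\cW\Omega$ is half the skew part of the matrix with rows $W^j\Omega_j$. Both symmetric parts equal $d\Lambda$ plus terms in $\Omega$. Hence $\det d\Psi=\det(L+3\chi-\cW)/\det L$.

The spectral law of $L$ tends to the law $\rho$ of $(x+y)/2$ under $\mu\otimes\mu$. Let $\mathcal G$ be the resolvent of $L-\cW$ at a nonreal point $\zeta$, and let $\Pi$ project onto skew matrices. Gaussian integration by parts gives the self-energy $3\Pi(\bigoplus_jk^{-1}\tr\,\mathcal G_{jj})\Pi+O(1/k)$, where $\mathcal G_{jj}$ is the block of row $j$. The eigenvectors of $\Lambda$ are Haar distributed and independent of the $W^j$. The Gaussian and Haar Poincar\'e inequalities show that each $k^{-1}\tr\,\mathcal G_{jj}$ has variance $O(1/k)$, and symmetry shows that their means agree. So the limiting Stieltjes transform solves $s=\int(\zeta-u-\frac32s)^{-1}d\rho(u)$. The limiting spectral law $\rho'$ of $L-\cW$ is therefore the free convolution of $\rho$ with a semicircle of variance $3/2$.

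Consider the inverse subordination map $\zeta=w+\frac32s_\rho(w)$, where $s_\rho(w)=\int(w-u)^{-1}d\rho$ \cite{Biane}. It sends $0$ to $-3\chi$. Its derivative on $(-\infty,0]$ is at least $1-3J>0$. So $-3\chi$ lies strictly to the left of the support of $\rho'$. On this half-line,
\[
\int\log(u-\zeta)\,d\rho'=\int\log(u-w)\,d\rho+\tfrac34s_\rho(w)^2,
\]
as one checks by differentiating. At $w=0$ the last term is $3\chi^2$. Modifying $o(k^2)$ eigenvalues, we obtain a linear map $\cL$ with
\begin{equation}\label{eq:jac}
\|\cL^{-1}\|+\|d\Psi-\cL\|\le C,\qquad{\rm rank}(d\Psi-\cL)=o(k^2),\qquad\det\cL=e^{k^2(3\chi^2/2+o(1))}.
\end{equation}

\emph{Step 3: no distant competitor.} We claim that
\begin{equation}\label{eq:iso}
F(R')\ge f_*-C\delta\ \text{ and }\ d(R'R^\top,\cU)\le\epsilon_k\quad\Longrightarrow\quad|R'-R|\le o_\delta(1).
\end{equation}
Fix a $U$-band and let $S=U^{\circ3}$. The law of $TR^\top$ is invariant under conjugation, so its diagonal entries are $b+4\chi+o(1)$ in mean square. By \eqref{eq:par} and \eqref{eq:d}, uniformly over bands,
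\[
H_\parallel(R')=2\ip{S(Y-\theta I)}{R'}-\tfrac32b\,\xi(U)+O(\delta).
\]
Under the original law, the same formulas show that an increment $\Delta$ within the band changes $kH_\parallel$ by a variable of variance $4|S\Delta|^2+o(1)$. Hence $X=H_\perp$ satisfies the hypothesis of Lemma \ref{lm:comp} with $B=S^2$. Let $M_U$ be the maximum over the band of
\[
H_\perp(R')+2\ip{\theta I+S(Y-\theta I)}{R'}-\tfrac32b\,\xi(U).
\]
We will bound $\bbE[M_U\mid Y]$, up to $o(1)$, by a $C$-Lipschitz function of $Y$. Its mean will be at most $f_*+o(1)$, and below $f_*$ by a fixed amount when $\ip IU$ stays away from $1$. Concentration in $g_\perp$ and $Y$ permits a union bound over the $e^{o(k^2)}$ bands. This proves \eqref{eq:iso}, since $|R'-R|^2=r^2+o(1)$ on the band, where $r^2=2-2\ip IU$.

\begin{itemize}
\item \emph{Case (b).} Let $\Phi$ be a Lipschitz function acting on singular values that agrees with $\pol$ when they are near the support of $\mu$. Lemma \ref{lm:comp} with $b=0$ replaces the objective by $2\ip{Y'}{R'}$, where $Y'=\theta I+S(Y-\theta I)+(I-S^2)^{1/2}G'$ has the law of $Y$. We have
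\[
2\ip{Y'}{R'}\le2\|Y'\|_*-C^{-1}|R'-\Phi(Y')|^2+C\,\delta_0(Y'),
\]
where $\delta_0$ is the distance to the matrices with singular values in that neighborhood. Indeed, on that set $2\|Y'\|_*-2\ip{Y'}{R'}\ge\sigma_{\min}(Y')|R'-\pol(Y')|^2$, and $\Phi$ can be taken bounded. On the band, $|R'-\Phi(Y')|\ge r-|\Phi(Y)-\Phi(Y')|-o(1)$. This gives the required Lipschitz bound, and $\bbE\delta_0(Y')\to0$.

Expand $\Phi$ in Hermite polynomials in an eigenbasis of $S$, and use $1-\prod s_j^{l_j}\le\sum l_j(1-s_j)$. By conjugation invariance, each row carries an equal share of the Dirichlet form of $\Phi$, which is $J+o(1)$. Therefore
\[
\bbE|\Phi(Y)-\Phi(Y')|^2\le2J\ip I{I-S}+o(1)\le3Jr^2+o(1).
\]
The mean of our bound is at most $f_*-C^{-1}(1-\sqrt{3J})^2r^2+o(1)$.

\item \emph{Case (a).} Put $Y_S=S^{1/2}Y+(I-S)^{1/2}G$ and $\cI_k(S)=k^{-2}\KL(Y_S\|G)$. In Lemma \ref{lm:comp}, enlarge the band to $\cO(k)$, so that $M\le2\|S^{1/2}Y_S+(I-S)^{1/2}G'\|_*$. The resulting bound is $2$-Lipschitz in $Y$. By reversibility of the Ornstein--Uhlenbeck kernel, the inner expectation equals $\bbE e^{bk^2\|G\|_*}$ times the density of $Y_S$ relative to $G$. So the bound has mean
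\[
\frac{2\varphi}b-\frac{3b}4+\frac2b\Big(\cI_k(S)-\frac38b^2\xi(U)\Big)+o(1).
\]
For $S\prec I$, $\cI_k(S)$ equals $-k^{-2}I(Y;Y_S)$ plus terms additive in the eigenvalues $s_j$ of $S$. By Lemma \ref{lm:info}(b), continuity and \eqref{eq:schatten}, the parenthesis is at most $k^{-1}\sum_j\phi(s_j)$, where $\phi(\tau)=\cI_k(\tau I)-\frac38b^2\tau^{4/3}$. If all $s_j=1$, the bound is $f_*+o(1)$. Since $\ip IS\le\ip IU$, it remains to show that $\phi(1)-\phi(\tau)$ is bounded below by a positive continuous function on $[0,1)$, up to $o(1)$.

By de Bruijn's identity, $\phi'(\tau)=\frac12b^2(\Gamma(\tau)-\tau^{1/3})$, where
\[
\Gamma(\tau)=\bbE|\bbE[R\mid Y+\sqrt tG]|^2,\qquad t=1/\tau-1 .
\]
For $\tau\le1/9$, Lemma \ref{lm:info}(c) and \eqref{eq:num} give $\Gamma(\tau)\le1.39\log(1+4.57/t)\le6.36\tau$. As $3.18\tau^2\le\frac34\tau^{4/3}$ there, $\phi(\tau)\le0$, whereas $\lim\phi(1)>0$.

For $\tau\ge1/9$, let $R_t=\pol(Y+\sqrt tG)$. Integrating by parts in $Y$ and in $G$ gives $\bbE\ip{Y-bR}{R_t}=t^{-1/2}\bbE\ip G{R_t}$. The right side tends to $2m'(t)$, by convexity of $\|Y+uG\|_*$ in $u$. Concavity of $m$ then yields
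\[
b\,\bbE\ip R{R_t}\to m(t)-2(1+t)m'(t)\ge\bar x-(2+t)\chi/2=b-t\chi/2 .
\]
So $\Gamma(\tau)\ge(1-0.078t)^2-o(1)$. The function $(1-0.078t)^6(1+t)$ is log-concave on $[0,8]$, starts at $1$ and initially increases. Hence $(1-0.078t)^2-\tau^{1/3}$ is positive near $\tau=1$ and changes sign at most once. Its integral over $[1/9,1]$ is $0.7121-0.7099>0$. So its integral over $[\tau,1]$ is positive for every $\tau\in[1/9,1)$, as required.
\end{itemize}

\emph{Step 4: counting by volume.} Given $g$, call $Y$ \emph{good} if the bounds of Step 1, \eqref{eq:jac} and \eqref{eq:iso} hold, with $\Xi=\Psi(Y)$. Let $\gamma_\delta$ be the density of $\delta G$, and let $N$ be the total mass of the measure $1\{Y\text{ good}\}\gamma_\delta(\Psi(Y))\,dY$. By \eqref{eq:dens},
\[
\bbE N=\bbE_{\rm planted}\Big[1\{Y\text{ good}\}\frac{p_Y(\Xi)}{\nu(Y)}\Big]\ge\tfrac12\exp\{k^2(\tfrac38b^2-\cI-\tfrac32\chi^2-C\delta)\}.
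\]
If $N>0$, then $\max F\ge f_*-C\delta$. So \eqref{eq:goal} follows once we show, for every $g$, that
\begin{equation}\label{eq:N}
N\le\exp\{k^2(-\tfrac32\chi^2+o_\delta(1))\}.
\end{equation}
Draw $Y,Y'$ independently from the normalized measure. By Lemma \ref{lm:info}(a) and \eqref{eq:iso}, their polar factors are within $o_\delta(1)$ with probability $e^{-o(k^2)}$. The definition of $\Psi$ then gives $|Y-Y'|\le r_0=o_\delta(1)$. Thus some ball of radius $r_0$ with a good center has mass at least $Ne^{-o(k^2)}$.

For good $Y,Y'$ with $|Y'-Y|\le r$, write
\[
\Psi(Y')-\Psi(Y)=\cL(Y'-Y)+\mathcal E .
\]
The Taylor remainder of $\pol$ has $\|\cdot\|_*\le Cr^2$, by the resolvent expansion. The same holds for $D$, on summing over rows. The unit ball of $\|\cdot\|_*$ has Gaussian width $\bbE\sup\ip G\cdot\le2$, and a bounded linear map increases width by at most its norm. Together with \eqref{eq:jac}, this places $\mathcal E$ in a set, depending on $Y$, of width at most $Cr^2+o(1)$. By Sudakov's inequality, that set is covered by $\exp\{k^2(Cr^4/u^2+o(1))\}$ balls of radius $u$.

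If $r\ge C\delta$, take $u=r/C$. Since $\|\cL^{-1}\|\le C$, the good points in a ball of radius $r$ are covered by $\exp\{k^2(Cr^2+o(1))\}$ balls of radius $r/2$ with good centers. Halving from $r_0$ to $C\delta$ takes a bounded number of steps and costs $\exp\{k^2(Cr_0^2+o(1))\}$ in total.

At $r=C\delta$, take $u=\delta^{3/2}$. Replacing $\mathcal E$ by the nearest center changes $\gamma_\delta(\Psi(Y'))$ by a factor of at most $e^{C\sqrt\delta k^2}$. For each of the $e^{C\delta k^2}$ centers, the remaining integral over $Y'$ is at most $1/\det\cL$. Now \eqref{eq:jac} gives \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:quiet}]
For Haar $R$, let $\psi(S)=k^{-2}\KL(S^{1/2}R+G\|G)$, and write $\psi(s)=\psi(sI)$. We first show that, locally uniformly,
\begin{equation}\label{eq:psi}
\psi(s)\le c_0s^{4/3}+o(1).
\end{equation}
With $V=\sqrt sR+G$, we have $\psi(s)=s/2-k^{-2}I(R;V)$ and $2\psi'(s)=\bbE|\bbE[R\mid V]|^2$. Lemma \ref{lm:info}(c) gives $\psi(s)\le0.3475s^2$, which suffices for $s\le0.45$.

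Next apply Lemma \ref{lm:rmt}(a) with $\mu_0=\delta_1$ and $t=1/s$. It gives
\[
\bbE\ip R{\pol(V)}\to m(t)-2tm'(t)\ge1-1/(4s).
\]
So $2\psi'(s)\ge(1-1/(4s))^2-o(1)$ for $s\ge1/4$. The Gross--Witten integral \cite{GW,Joh}, whose eigenvalue computation on $\cO(k)$ is the same as in the unitary case, states that
\[
k^{-2}\log\bbE e^{sk\,\tr R}\to s-\tfrac14\log2s-\tfrac38\qquad(s\ge1/2).
\]
The entropy inequality then yields $\psi(s)\le s/2-\frac14\log2s-\frac18+o(1)$. Use this at a large $s$ and integrate the bound on $\psi'$ downwards. This gains the term $-1/(32s)$ and proves \eqref{eq:psi}.

Let $\mathsf L$ be the likelihood ratio of the spiked form, with Haar $R^*$, against $g$. Under the spiked law we may set $R^*=I$, and then $\mathsf L=\int\exp\{k^2(\lambda F_\lambda-\lambda^2/2)\}\,dR$. Let $\mathsf L_U$ be the integral over the $U$-band around $I$. Apply Lemma \ref{lm:info}(a) to the posterior: it gives $\bbE\sum_U\mathsf L_U/\mathsf L\ge e^{-o(k^2)}$. Gaussian concentration of the logarithms then gives
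\[
\bbE\log\mathsf L\le\max_U\bbE\log\mathsf L_U+o(k^2).
\]
Put $S=4\lambda^2U^{\circ3}$. For every $Q$ we have $\lambda^2\xi(Q)\ge\ip SQ-3\lambda^2\xi(U)$, with equality up to $o(1)$ on the band. Use the equality to linearize the signal. Use the inequality in the Gaussian interpolation from $\lambda H-\lambda^2/2$ to $\ip{S^{1/2}G}R-\ip SI/2$, which costs at most $\frac32\lambda^2\xi(U)$. By Lemma \ref{lm:info}(b), \eqref{eq:psi} and \eqref{eq:schatten},
\[
k^{-2}\bbE\log\mathsf L_U\le\psi(S)-\tfrac32\lambda^2\xi(U)+o(1)\le\big(c_0(4\lambda^2)^{4/3}-\tfrac32\lambda^2\big)\xi(U)+o(1).
\]
The coefficient is nonpositive when $\lambda\le\lambda_-$. So the divergence $\bbE\log\mathsf L$ is $o(k^2)$. The entropy inequality and concentration give $\bbE\max F_\lambda=\bbE\max H+o(1)$, and Lemma \ref{lm:max}(a) identifies the limit.

For $\lambda<\lambda_-$, the I-MMSE identity shows that the posterior mean of $\sum_j(r_j^*)^{\otimes4}$ has expected squared norm $o(k)$. The last claim follows by Cauchy--Schwarz.
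\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:high}]
Choose $R_0$ in a fixed net of $\cO(k)$ with $d(R_k,R_0)\le\epsilon_k$. Let $R_0^{\circ3}=O_1{\rm diag}(s_j)O_2^\top$ be a singular value decomposition, and put $u_j=|(O_1^\top R_kO_2)_{jj}|$. Pass to a subsequence along which the empirical law of the $u_j$ tends to that of a variable $u$. By \eqref{eq:d},
\begin{equation}\label{eq:su}
q^4\le k^{-1}\sum_js_ju_j+o(1).
\end{equation}
H\"older's inequality and \eqref{eq:schatten} give $\bbE u^4\ge q^4$.

Rounding the diagonal of $O_1^\top R_kO_2$ to multiples of $1/k$ divides $\cO(k)$ into $e^{o(k^2)}$ classes. On each class, $\ip AR$ is nearly constant for $A=O_1{\rm diag}(\pm h(u_j)/2)O_2^\top$, where the signs match that diagonal. Use Lemma \ref{lm:comp} with $b=0$, the bound $\ip GR\le\|G+A\|_*-\ip AR$, and $m(1)\le m(0)+m'(0)$ from Lemma \ref{lm:rmt}(a). Concentration and a union bound yield
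\begin{equation}\label{eq:h}
\limsup H(R_k)\le\bbE[h(u)(1-u)]+\bbE\frac2{h(u)+h(u')},
\end{equation}
where $u'$ is an independent copy of $u$. This holds for continuous $h>0$, and by approximation for measurable $h$.

Put $\rho=\bbP(u<0.7)$, $l=\bbE[u\mid u<0.7]$ and $W=\bbE[\sqrt{1-u};\,u\ge0.7]$. Take $h$ proportional to $(1-u)^{-1/2}$ on $[0.7,1]$ and constant on $[0,0.7)$. In the mixed terms, drop that constant from the denominator. Optimizing the two constants bounds \eqref{eq:h} by
\[
2W\sqrt{1+3\rho}+2\rho^{3/2}\sqrt{1-l}.
\]
If $q=1$, then $u=1$ and the bound is zero. Otherwise let $w=\sqrt{1-q}\le0.28$, $\beta=1/(4wq^3)$ and $V=\beta q^4+2w$. We have
\begin{equation}\label{eq:tan}
\beta u^4+2\sqrt{1-u}\le V\quad\text{on }[0.7,1],\text{ with equality only at }u=q .
\end{equation}
Indeed, $u^3\sqrt{1-u}$ is unimodal, so only $u=0.7$ needs checking. At $w=0.28$ the two sides are $1.3693$ and $1.3829$. The gap grows as $w$ decreases, since $dV/d\beta=q^4$.

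Averaging \eqref{eq:tan} gives $2W\le2w-\rho V'$, where $V'=V-0.343\beta l\ge1.38-0.392l$. Hence
\begin{align*}
\limsup H(R_k)-2w&\le\rho\big(3w-V'-\tfrac32\rho V'+2\sqrt{\rho(1-l)}\big)\\
&\le\rho\Big(3w-V'+\frac{2(1-l)}{3V'}\Big)\le-0.01\rho .
\end{align*}
The last step uses $(1-l)/V'\le(1-0.7l)/1.38$ and $l\le0.7$. This proves the bound, and equality forces $u=q$ almost surely.

In the equality case, \eqref{eq:su} gives $\|R_k^{\circ3}\|_*\ge q^3-o(1)$. Let $m_i$ be the largest absolute entry in row $i$ of $R_k$. Bounding the nuclear norm by the sum of the row norms, we get
\[
\|R_k^{\circ3}\|_*^2\le\xi(R_k)\,k^{-1}\sum_im_i^2,\qquad k^{-1}\sum_im_i^4\le\xi(R_k).
\]
So $k^{-1}\sum_i(m_i^2-q^2)^2\to0$. Entries larger than $2^{-1/2}$ in absolute value lie in distinct columns. Thus $\omega(R_k)\to q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:comp}]
At an arbitrarily small cost, replace $\cS$ by a net of size $e^{O(k^2)}$. The $o(1)$ in the hypothesis is absorbed by adding to the linear process independent Gaussians of variance $o(k^{-2})$, one for each point of the net. Their maximum is $o(1)$.

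Let $(w_i)$ be a Poisson process with intensity proportional to $e^{-bk^2w/2}$. Let $\zeta_i$ be independent $N(0,3(1-\xi(U))/k^2)$ variables, and let $G_i'$ be independent copies of $G'$. Compare the processes
\[
X(R)+\zeta_i\qquad\text{and}\qquad2\ip{(S-B)^{1/2}G+(I-S)^{1/2}G_i'}R,
\]
both shifted by $f(R)+w_i$. Write $Q=RR'^\top$. For equal indices, the second has larger increments because $\xi(Q)\ge4\ip IQ-3$. For distinct indices, it does because $\xi(Q)\ge4\ip SQ-3\xi(U)$. Now apply the Sudakov--Fernique inequality and the identity
\[
\bbE\max_i(w_i+V_i)=\bbE\max_iw_i+\frac2{bk^2}\log\bbE e^{bk^2V_1/2}
\]
for i.i.d.\ marks $V_i$. When $b=0$, use a single index.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:info}]
(a) Let $\delta=k^{-1/2}$, and observe independent copies of $\sqrt\delta R+G$ one at a time. Let $M$ be the current posterior mean. After some number of at most $k^{1/4}$ copies, the next one increases $\bbE|M|^2$ by at most $k^{-1/4}$. Stop there. By the I-MMSE identity, the conditional law of $\sqrt\delta(R-M)+G$ has mean divergence at most $\delta k^{7/4}/2$ from $G$. Let $V$ be a contraction that is conditionally independent of $R$. The entropy inequality and Jensen's inequality give
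\[
\bbE\max_{P\in\cP(k)}\ip{PV}{R-M}\le k^{-1/8}+\sqrt{2\log(2^kk!)/(\delta k^2)}\le Ck^{-1/8}.
\]
Let $R'$ be a second posterior sample, and put $A=R'R^\top-MM^\top=(R'-M)R^\top+M(R-M)^\top$. Then $\bbE\omega(A)\le Ck^{-1/8}$. Since $\|A\|\le2$, Birkhoff's theorem gives $\xi(A)\le8\omega(A)$. So $d(R'R^\top,\cU)\le\epsilon_k$ with probability at least $1/2$ under this coupling. Its divergence from the product law is $I(R;R')=O(k^{7/4})$, and the claim follows.

(b) Take $S$ diagonal, and follow the signal-to-noise ratios $\min(s_j,t)$ as $t$ grows. Each row with $s_j>t$ has mean squared error at least as large as when all rows have ratio $t$. Integrate the I-MMSE identity.

(c) We have $\bbE[G\mid\pol(G)]=(8/(3\pi)+o(1))\pol(G)$, and $(3\pi/8)^2<1.39$. Jensen's inequality gives $\bbE e^{k^2\ip AR}\le e^{1.39k^2|A|^2/2}$ for large $k$. Apply the entropy inequality to the posterior, with $A$ proportional to its mean.
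\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:rmt}]
(a) The symmetrization of $\mu_t$ is the free convolution of that of $\mu_0$ with a semicircle of variance $t$ \cite{DS}. So $u(t,y)=\int y(x^2+y^2)^{-1}d\mu_t$ satisfies $u(t,y)=u(0,y+tu(t,y))$ and $\partial_tu=u\,\partial_yu$. From $m(t)=\frac2\pi\int_0^\infty(1-yu)\,dy$ we get
\[
m'(t)=\frac1\pi\int_0^\infty u^2\,dy=\frac{\chi(\mu_t)}2,\qquad m''(t)=-\frac2{3\pi}u(t,0+)^3\le0 .
\]
For $\mu_0=\delta_\theta$ and $t<\theta^2$, the fixed-point equation gives $u(t,0+)=0$ and $\partial_yu(t,0)=1/(\theta^2-t)$. This proves the remaining claims.

(b) The squared singular values $t$ under $\nu_b$ form a log-gas with the strictly convex potential $V(t)=t/2-b\sqrt t$. We use the large deviation principles for its empirical law and extreme points \cite{HP,AGZ}. They show that the points converge, with no outliers, to the minimizer of $\int V-\frac12\iint\log|t-t'|-\frac34$, and that the limit of $k^{-2}\log\bbE e^{bk^2\|G\|_*}$ is minus the minimum.

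The minimizer lives on an interval, which we parametrize as $t=c+2p\cos\vartheta$. Let $[\cdot]$ denote the average over $\vartheta$. The endpoint equations are $b[t^{-1/2}]=1$ and $c-b[t^{1/2}]=2$, and \eqref{eq:ell} solves them. Integration by parts gives
\[
3[(t-c)t^{1/2}]=(4p^2-c^2)[t^{-1/2}]+c[t^{1/2}].
\]
The first Fourier coefficient of the Euler--Lagrange equation then yields $\sigma^2=c-[(t-c)V]=(c+p^2)/3$.

In the variable $x=\sqrt t$, that equation reads $x-b={\rm p.v.}\int2x(x^2-y^2)^{-1}d\mu(y)$. Integrating it against $1$, $x$ and $1/x$ gives the three other moment identities. Averaging its integrated form over $\vartheta$ shows that minus the minimum is
\[
\tfrac34+\tfrac12\log p-\tfrac12\Big([V]+\int V\Big),\qquad[V]=2-\frac c2,\qquad\int V=1-\frac{\sigma^2}2 .
\]
This equals $\varphi$.

Finally, the ordered singular values have a $k$-strongly log-concave density. Hence $0\le k^2{\rm Var}\|Y\|_*\le1$ for $Y\sim\nu_b$, so $\bar x$ is nondecreasing and $1$-Lipschitz in $b$. The singular vectors are independent Haar matrices, and concentration follows from that of the three factors.
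\end{proof}

\end{document}
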